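\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{physics}
\usepackage[hidelinks]{hyperref}

\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Sharp asymptotics of the optimal fidelity over zero-capacity erasure channels}
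\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An erasure channel with transmission probability $0<\gamma\le\frac12$ has no quantum capacity, yet many uses of it can carry a $d$-dimensional system with entanglement fidelity approaching $\gamma+\frac{1-\gamma}{d}$. How close to this limit can $n$ uses come? For fixed $d$ and $\gamma$, we prove that the optimal fidelity falls short of it by $\frac{(d-1)(1-\gamma)}{4d(1+(d-1)\gamma)n}+O(n^{-2})$. For $\gamma<\frac12$, we give an explicit formula for the optimum up to an exponentially small error, which determines every order in $1/n$. For $\gamma\le\frac13$ and all sufficiently large $n$, this formula is exactly the optimum with free forward classical communication, and the unassisted optimum lies below it by $(1-\gamma)^n$ up to a polynomial factor. The upper bounds come from comparing recovery from disjoint sets of different sizes. They are matched by the known Dicke-state codes.
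\end{abstract}

\maketitle

\section{Introduction}
When the environment of a quantum channel can reproduce everything the receiver obtains, no-cloning keeps the transmission fidelity away from one, however long the code. Redundancy may still raise the fidelity towards some smaller limit. Once that limit is known, the next question is quantitative: what is the best fidelity that a given number of channel uses can provide?

We study this question for the erasure channel on $\C^d$ \cite{BDS},
\begin{align}
\Ecal_\gamma(\rho)=\gamma\rho+(1-\gamma)\tr(\rho)\ket{e}\bra{e},
\end{align}
where the flag $\ket e$ is orthogonal to $\C^d$. We work in the antidegradable range $0<\gamma\le\frac12$. Write $\Phi$ for the maximally entangled state of two $d$-dimensional systems, and $F_e(\Ncal)=\tr[\Phi\,(\mathrm{id}\otimes\Ncal)(\Phi)]$ for the entanglement fidelity. The quantity of interest is
\begin{align}
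F_n^\star:=\sup_{\Vcal,\Dcal}F_e(\Dcal\circ\Ecal_\gamma^{\otimes n}\circ\Vcal),
\end{align}
with $\Vcal$ and $\Dcal$ ranging over all encoding and decoding channels for a $d$-dimensional input. We also consider the optimum $F_n^\to\ge F_n^\star$ with free forward classical communication. In that setting the encoder is an instrument whose outcome is given to the decoder.

Castro-Landolt, Ahmed and Smith \cite{CAS} proved that
\begin{align}\label{eq:known}
F_n^\star\le F_\infty:=\gamma+\frac{1-\gamma}{d},\qquad \lim_{n\to\infty}F_n^\star=F_\infty.
\end{align}
Their upper bound rests on fractional extendibility and the approximate Lov\'asz theta function of Kneser graphs \cite{AS}, and it does not depend on $n$. Their lower bound uses Dicke-state codes, and its proof leaves a gap of order $\sqrt{\ln n/n}$. Gamal \emph{et al.}\ \cite{Gamal} obtained the corresponding bound for a qubit sent through antidegradable amplitude damping channels with forward assistance, where one channel use already attains it. Earlier finite-blocklength bounds from integer extendibility appear in \cite{KDWW}. The recent second-order and reliability results for erasure channels \cite{Wilde,MaoFang} concern the regime of positive capacity.

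Our main result determines the gap between $F_n^\star$ and $F_\infty$. Let $K_n$ be the number of surviving systems, which is binomial with parameters $n$ and $\gamma$. Set $V_n:=\Var\sqrt{K_n/n}$ and
\begin{align}\label{eq:Lambda}
\Lambda_n:=\frac12\left(F_\infty+\sqrt{F_\infty^2-\frac{4(d-1)}{d^2}V_n}\right).
\end{align}
Throughout, $d$ and $\gamma$ are fixed. All constants, and the meaning of ``sufficiently large $n$'', may depend on them.

\begin{theorem}[Main result]\label{thm:main}
Let $d\ge2$ and $\gamma\in\left(0,\frac12\right]$.

(i) Both $F_n^\star$ and $F_n^\to$ equal $F_\infty-C/n+O(n^{-2})$, where
\begin{align}
C:=\frac{(d-1)(1-\gamma)}{4d\,(1+(d-1)\gamma)}.
\end{align}

(ii) If $\gamma<\frac12$, there is $\nu>0$ such that both $F_n^\star$ and $F_n^\to$ equal $\Lambda_n+O(e^{-\nu n})$.

(iii) If $\gamma\le\frac13$, there are $C_1,C_2>0$ such that, for all sufficiently large $n$,
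\begin{gather}
F_n^\to=\Lambda_n,\\
C_1(1-\gamma)^n\le\Lambda_n-F_n^\star\le C_2n^2(1-\gamma)^n.
\end{gather}
\end{theorem}

The new content lies in the upper bounds. The lower bounds use the codes of \cite{CAS}, with their parameter tuned to $n$, and an assisted version modelled on \cite{Gamal}. In particular, for $\gamma<\frac12$ those codes are optimal to every order in $1/n$.

The bound behind Eq.~\eqref{eq:known} concerns recovery from subsets of a single size, and for a single size it is tight \cite{DBH}. We show that one code cannot saturate it at all the sizes over which $K_n$ fluctuates. Like Alhejji \emph{et al.}\ \cite{Alhejji}, who bound probabilities of perfect recovery, we work directly with subsets of the physical systems. We combine the constraints between all pairs of sizes through a positive semidefinite matrix, in the tradition of Lov\'asz's bound \cite{Lovasz} and of semidefinite bounds for cross-intersecting families \cite{STT}. The main task is to construct such a matrix for the binomial distribution. The endpoint $\gamma=\frac12$ requires a separate argument.

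\section{Preliminaries}
\subsection{Recovery from subsets}
Let $[n]=\{1,\dots,n\}$, and for $0\le k\le n$ put
\begin{align}
P_k:=\binom nk\gamma^k(1-\gamma)^{n-k},\qquad u_k:=\sqrt{k/n}.
\end{align}
We regard $P$ and $u$ as column vectors. The all-ones vector is $\one$, and $e_k$ denotes a standard basis vector.

\begin{definition}[Scheme]
A scheme consists of a unit vector $\sigma$ on finite-dimensional systems $RB_1\cdots B_nE$, with $R\cong\C^d$, and a channel $\Dcal_S$ from $B_S=\bigotimes_{i\in S}B_i$ to $\C^d$ for each $S\subseteq[n]$. Its fidelities are
\begin{align}
f_S:=\tr[\Phi\,(\mathrm{id}_R\otimes\Dcal_S)(\sigma_{RB_S})],
\end{align}
and $\bar f_k$ is the average of $f_S$ over the sets of size $k$.
\end{definition}

An unassisted code gives a scheme: $\sigma$ purifies $(\mathrm{id}\otimes\Vcal)(\Phi)$, and $\Dcal_S$ is the decoder with flags inserted outside $S$. The entanglement fidelity of the code is $\sum_kP_k\bar f_k$. Moreover $\bar f_0=1/d^2$, because $\sigma_R$ is maximally mixed. An assisted code gives one scheme for each classical message, and its fidelity is the average of $\sum_kP_k\bar f_k$ over the messages. A bound on this sum that holds for all schemes is therefore a bound on $F_n^\to$.

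We need two known facts, whose proofs are recalled in Appendix~\ref{app:known}. The first is the overlap estimate of \cite{CAS}, stated for sets of arbitrary sizes.

\begin{lemma}\label{lem:overlap}
For every scheme there are vectors $v_S$, $S\subseteq[n]$, such that $\inn{\sigma}{v_S}=f_S$, $\|v_S\|^2\le f_S$, and
\begin{align}
|\inn{v_S}{v_T}|\le\frac1d\sqrt{f_Sf_T}\quad\text{if }S\cap T=\emptyset.
\end{align}
This includes the case $S=T=\emptyset$.
\end{lemma}

The second bounds the nontrivial singular values of the disjointness relation between two sizes.

\begin{lemma}\label{lem:layers}
Let $k,l\ge1$ with $k+l\le n$, and let $(S,T)$ be a uniformly random pair of disjoint sets of sizes $k$ and $l$. If $X_S$ and $Y_T$ are vectors in a Hilbert space with $\E X_S=\E Y_T=0$, then
\begin{align}
|\E\inn{X_S}{Y_T}|^2\le\frac{kl\;\E\|X_S\|^2\,\E\|Y_T\|^2}{(n-k)(n-l)}.
\end{align}
\end{lemma}

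\subsection{The fidelity profile of Dicke-state codes}
The codes of \cite{CAS} have a parameter $t\in[0,1]$. As we recall in Sec.~\ref{sec:code}, their fidelity with $k$ surviving systems is governed by $g_t(u_k)$, where
\begin{align}
g_t(u):=\frac1d\left(\sqrt t+\sqrt{(d-1)(1-t)}\;u\right)^2.
\end{align}
Let $p=(p_0,\dots,p_n)$ be nonnegative weights with moments $m_j:=\sum_kp_ku_k^j$, and assume $m_1>0$. Define
\begin{align}
\Lambda(p):=\max_{0\le t\le1}\sum_kp_k\,g_t(u_k).
\end{align}
The sum is the quadratic form of the matrix
\begin{align}\label{eq:matrix}
\frac1d\begin{pmatrix}m_0&\sqrt{d-1}\,m_1\\ \sqrt{d-1}\,m_1&(d-1)m_2\end{pmatrix}
\end{align}
at $(\sqrt t,\sqrt{1-t})$. Since the entries are positive, $\Lambda(p)$ is the largest eigenvalue, and its eigenvector can be written $(1,\sqrt{d-1}\,c)$ with $c>0$. The maximizer is $t(p)=1/(1+(d-1)c^2)$. We associate with $p$ this number $c$ and the vectors
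\begin{align}\label{eq:q}
h_k:=1+(d-1)cu_k,\qquad q_k:=p_kh_k.
\end{align}
The eigenvalue equations then read
\begin{align}\label{eq:eigen}
\sum_kq_k=d\Lambda(p),\qquad\sum_kq_ku_k=c\sum_kq_k.
\end{align}
The second says that $c=\frac{m_1+(d-1)cm_2}{m_0+(d-1)cm_1}$. Hence $c$ lies between $m_1/m_0$ and $m_2/m_1$, and in particular $c\le1$.

For $p=P$, the matrix~\eqref{eq:matrix} has trace $F_\infty$ and determinant $(d-1)V_n/d^2$, so $\Lambda(P)=\Lambda_n$. A Taylor expansion, given in Appendix~\ref{app:expansions}, shows that $\sum_kP_ku_k=\sqrt\gamma+O(1/n)$ and
\begin{align}\label{eq:expansion}
\Lambda_n=F_\infty-\frac Cn-\frac{C}{n^2}\left(\frac{3+\gamma}{8\gamma}+\frac{C}{F_\infty}\right)+O(n^{-3}).
\end{align}

\section{Main results}
\subsection{An upper bound coupling all subset sizes}
We begin with a sufficient condition, valid at any blocklength, for no scheme to exceed $\Lambda(p)$.

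\begin{definition}[Certificate]\label{def:cert}
Let $0<c\le1$. A $c$-certificate for a nonnegative vector $q=(q_0,\dots,q_n)$ is a real symmetric matrix $\Gamma\succeq0$ such that
\begin{align}\label{eq:cert}
\Gamma\one=q,\qquad\Gamma u=cq,
\end{align}
and such that $\pi:=\Gamma-\diag(cu_kq_k)$ has nonnegative entries, with $\pi_{kl}=0$ whenever $k+l>n$.
\end{definition}

For fixed $c$, these conditions are preserved under nonnegative linear combinations of pairs $(q,\Gamma)$.

\begin{theorem}\label{thm:bound}
Let $c$ and $q$ be associated with the weights $p$ as in Eq.~\eqref{eq:q}. If $q$ has a $c$-certificate, then every scheme satisfies
\begin{align}
\sum_kp_k\bar f_k\le\Lambda(p).
\end{align}
\end{theorem}

\begin{proof}
Write $F=\sum_kp_k\bar f_k$. Let $\bar v_k$ be the average of the vectors $v_S$ of Lemma~\ref{lem:overlap} over the sets of size $k$, and put
\begin{align}
z_k:=\frac{\bar v_k}{h_k},\qquad a_k:=\frac{\sqrt{\bar f_k}}{h_k}.
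\end{align}
Then $\|z_k\|\le a_k$. Define $b_k\ge0$ by $(1-u_k^2)b_k^2=a_k^2-\|z_k\|^2$ for $k<n$, and set $b_n=0$.

Suppose $k+l\le n$, and take a uniformly random disjoint pair $(S,T)$ of these sizes. We have
\begin{align}
\inn{\bar v_k}{\bar v_l}=\E\inn{v_S}{v_T}-\E\inn{v_S-\bar v_k}{v_T-\bar v_l}.\nonumber
\end{align}
By Lemma~\ref{lem:overlap} and the Cauchy--Schwarz inequality, the first term has modulus at most $(\bar f_k\bar f_l)^{1/2}/d$. The second term vanishes if $k=0$ or $l=0$. Otherwise we bound it by Lemma~\ref{lem:layers}, using $\E\|v_S-\bar v_k\|^2\le h_k^2(1-u_k^2)b_k^2$. In all cases,
\begin{align}\label{eq:pair}
\re\inn{z_k}{z_l}\le\frac{a_ka_l}{d}+u_ku_lb_kb_l.
\end{align}

By Eq.~\eqref{eq:cert},
\begin{align}
\sum_l\pi_{kl}&=q_k(1-cu_k),\nonumber\\
\sum_l\pi_{kl}u_l&=cq_k(1-u_k^2).\nonumber
\end{align}
Multiply Eq.~\eqref{eq:pair} by $\pi_{kl}$ and sum. Using $2a_ka_l\le a_k^2+a_l^2$, the same inequality for $b$, and the symmetry of $\pi$, we obtain
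\begin{align}
\sum_{k,l}\pi_{kl}\re\inn{z_k}{z_l}&\le\frac1d\sum_kq_k(1-cu_k)a_k^2\nonumber\\
&\quad+\sum_kcu_kq_k\left(a_k^2-\|z_k\|^2\right).\nonumber
\end{align}
Moving the terms with $\|z_k\|^2$ to the left gives
\begin{align}\label{eq:upper}
\sum_{k,l}\Gamma_{kl}\re\inn{z_k}{z_l}\le\frac1d\sum_kq_kh_ka_k^2=\frac Fd.
\end{align}

Now let $\zeta_k:=\inn{\sigma}{z_k}=\bar f_k/h_k$. Since $\Gamma\succeq0$, the components of the $z_k$ orthogonal to $\sigma$ contribute a nonnegative amount to the left side of Eq.~\eqref{eq:upper}. That side is therefore at least
\begin{align}
\zeta^\tp\Gamma\zeta\ge\frac{(\one^\tp\Gamma\zeta)^2}{\one^\tp\Gamma\one}=\frac{F^2}{d\Lambda(p)},
\end{align}
by the Cauchy--Schwarz inequality for $\Gamma$ and Eqs.~\eqref{eq:eigen} and~\eqref{eq:cert}. Hence $F\le\Lambda(p)$.
\end{proof}

\subsection{Certificates for transmission probability below one half}
To build a certificate, we pair each unlikely size $k$ with a much more likely size $l$. The pairing is $u_l\approx\psi_c(u_k)$, where
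\begin{align}\label{eq:psi}
\psi_c(u):=\frac{c(1-u^2)}{1-cu}=c+\frac{cu}{1-cu}(c-u).
\end{align}
Let $y(x):=\psi_{\sqrt\gamma}(\sqrt x)^2$, and let
\begin{align}
D(x):=x\ln\frac x\gamma+(1-x)\ln\frac{1-x}{1-\gamma}
\end{align}
be the binary relative entropy. The next lemma, proved in Appendix~\ref{app:contraction}, says that $y$ moves sizes towards the typical one.

\begin{lemma}\label{lem:contraction}
Let $0<\gamma<\frac12$. There are $\theta\in(0,1)$ and an interval $J=[\gamma-\eta,\gamma+\eta]\subset(0,1)$, with $\eta>0$, such that all $x\in J$ satisfy $y(x)<\frac12$ and
\begin{align}
|y(x)-\gamma|\le\theta|x-\gamma|,\qquad D(y(x))\le\theta D(x).
\end{align}
If $\gamma\le\frac13$, the same holds with $J=[0,1]$ and a suitable $\theta\in(0,1)$.
\end{lemma}

\begin{proposition}\label{prop:exist}
Let $0<\gamma<\frac12$, and let $J$ be either interval provided by Lemma~\ref{lem:contraction}. Let $p_k=P_k$ for $k/n\in J$ and $p_k=0$ otherwise. For all sufficiently large $n$, the associated vector $q$ has a $c$-certificate. The same is true if $p_0$ is halved.
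\end{proposition}

\begin{proof}
All estimates below are uniform in the indices, and $n$ is taken sufficiently large. The moments $m_0,m_1,m_2$ of $p$ differ from those of $P$ by exponentially small amounts. Since $c$ lies between $m_1/m_0$ and $m_2/m_1$,
\begin{align}\label{eq:c}
c=\sqrt\gamma+O(1/n).
\end{align}
In particular, $1-\sqrt2\,c$ is bounded below by a positive constant. Let $k_0=\lfloor\gamma n\rfloor$, and split the support of $q$ into a bulk and a tail,
\begin{align}
\Bcal&:=\{k:|k-k_0|\le\sqrt n\ln n\},\nonumber\\
\Tcal&:=\{k\notin\Bcal:k/n\in J\}.\nonumber
\end{align}
By Eq.~\eqref{eq:eigen}, the mean of $u$ with respect to $q$ is $c$. We will remove the tail of $q$ using two-point distributions with the same mean, a device familiar from the Skorokhod embedding, and then certify what remains.

\emph{Step 1: a certified distribution for each tail index.}
Fix $k\in\Tcal$, so that $|u_k-c|\ge\ln n/(3\sqrt n)$. Write $\psi=\psi_c(u_k)$. We define the partners $l$ of $k$ by
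\begin{align}
&l=\lceil n\psi^2\rceil+1&&\text{if }u_k<c,\nonumber\\
&l\in\{\lfloor n\psi^2\rfloor,\lceil n\psi^2\rceil\}&&\text{if }u_k>c.\nonumber
\end{align}
Each partner satisfies $|u_l-\psi|\le\sqrt{2/n}$ and, by Eq.~\eqref{eq:c},
\begin{align}\label{eq:partner}
l=ny(k/n)+O(1).
\end{align}
Lemma~\ref{lem:contraction} thus gives $l\le n/2$ and $l/n\in J$.

We also have $k+l\le n$. If $u_k<c$, this holds because $k\le n/2$. If $u_k>c$, note that $c(u_k+\sqrt{1-u_k^2})\le\sqrt2\,c<1$. This gives $\psi\le\sqrt{1-u_k^2}$, and hence $\lceil n\psi^2\rceil\le n-k$.

Next, $u_k$ and $u_l$ lie on opposite sides of $c$, with $|u_l-c|\ge\frac1{2n}$. If $u_k<c$, this follows from $\psi\ge c$ and $u_l^2-\psi^2\ge1/n$. If $u_k>c$, it follows from $c-\psi\ge c^2(u_k-c)\ge c^2\ln n/(3\sqrt n)$ and $|u_l-\psi|\le\sqrt{2/n}$.

There is therefore a probability vector $\mu=\alpha e_k+(1-\alpha)e_l$ under which $u$ has mean $c$, namely the one with
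\begin{align}\label{eq:alpha}
\alpha=\frac{|u_l-c|}{|u_l-c|+|u_k-c|}\ge\frac1{2n}.
\end{align}
This fraction is increasing in $|u_l-c|$, with derivative at most $1/|u_k-c|$. By Eq.~\eqref{eq:psi}, it equals $cu_k$ when $u_l$ is replaced by $\psi$. Hence $\alpha=cu_k+O(1/\ln n)$. Since $k+l\le n$ implies $u_k+u_l\le\sqrt2$, we conclude that $1-\alpha\ge cu_l$.

It follows that $\mu\mu^\tp$ meets every requirement of a $c$-certificate for $\mu$, except possibly those on the entry
\begin{align}
\pi_{kk}=\alpha(\alpha-cu_k).\nonumber
\end{align}
If $u_k<c$, then $u_l\ge\psi$ gives $\pi_{kk}\ge0$, and this is allowed because $2k\le n$. If $u_k>c$, then $\pi_{kk}\ge0$ for the partner $\lfloor n\psi^2\rfloor$ and $\pi_{kk}\le0$ for the partner $\lceil n\psi^2\rceil$. Some convex combination of the two pairs $(\mu,\mu\mu^\tp)$ then has $\pi_{kk}=0$.

In both cases we obtain a probability vector $\mu^{(k)}$ that has a $c$-certificate and gives $u$ mean $c$. It is supported on $k$ and its partners, and it has mass at least $\frac1{2n}$ at $k$.

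\emph{Step 2: removing the tail.}
We use the standard estimates \cite{CT}
\begin{align}
\frac{e^{-nD(j/n)}}{n+1}\le P_j\le e^{-nD(j/n)},\quad D(x)\ge2(x-\gamma)^2.\nonumber
\end{align}
Changing the argument of $D$ by $O(1/n)$ within $[0,1]$ changes its value by $O(\ln n/n)$. Also, $P_j/2\le q_j\le dP_j$ for $j/n\in J$. For a partner $l$ of $k\in\Tcal$, Eq.~\eqref{eq:partner} and Lemma~\ref{lem:contraction} therefore give
\begin{align}\label{eq:ratio}
\frac{q_k}{q_l}\le n^{O(1)}e^{-(1-\theta)nD(k/n)}\le n^{-5},
\end{align}
where the last step uses $nD(k/n)\ge\ln^2n$.

Go through $\Tcal$ in order of increasing $q_k$. At index $k$, subtract the multiple of $\mu^{(k)}$ that removes all the mass remaining at $k$. By Eq.~\eqref{eq:ratio}, the partners of $k$ either lie in $\Bcal$ or come later in the order, so an index that has been emptied is not touched again. A partner $l$ loses at most $2nq_k\le2n^{-4}q_l$ in one step, and hence at most $n^{-2}q_l$ over all steps in which it is a partner. In particular, all the multiples are nonnegative. We arrive at
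\begin{align}\label{eq:decomposition}
q=q'+\sum_{k\in\Tcal}\lambda_k\mu^{(k)},\qquad\lambda_k\ge0.
\end{align}
Here $q'$ is supported on $\Bcal$, satisfies $q'_k=(1+O(n^{-2}))q_k$ there, and gives $u$ mean $c$.

\emph{Step 3: certifying the bulk.}
Rescale $q'$ to a probability vector, and index all vectors and matrices by $\Bcal$. Put $w_k=u_k-c$, so that $\sum_kq'_kw_k=0$. For $k=k_0+j\in\Bcal$, Stirling's formula and Taylor's theorem give
\begin{align}
q'_k&=q'_{k_0}\exp\left[-\frac{j^2}{2n\gamma(1-\gamma)}+O\left(\frac{\ln^3n}{\sqrt n}\right)\right],\nonumber\\
w_k&=\frac{j}{2n\sqrt\gamma}+O\left(\frac{\ln^2n}{n}\right).\label{eq:local}
\end{align}
Thus $w_k=O(\ln n/\sqrt n)$, and $s^2:=\sum_kq'_kw_k^2=\Theta(1/n)$.

Let $k^*=2k_0-k$ and $\hat q_k=\min\{q'_k,q'_{k^*}\}$, and define
\begin{align}
\Gamma_0:=\diag(q'-\hat q)+\frac14\sum_{k\in\Bcal}\hat q_k(e_k+e_{k^*})(e_k+e_{k^*})^\tp.\nonumber
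\end{align}
This matrix is positive semidefinite, has nonnegative entries, and satisfies $\Gamma_0\one=q'$ and $(\Gamma_0)_{kk}\ge q'_k/2$. It nearly annihilates $w$. Indeed,
\begin{align}
(\Gamma_0w)_k=(q'_k-\hat q_k)w_k+\frac{\hat q_k}2(w_k+w_{k^*})=:q'_k\xi_k,\nonumber
\end{align}
and $\xi_k=O(\ln^4n/n)$ by Eq.~\eqref{eq:local}.

To annihilate $w$ exactly, let $\Pi:=I-s^{-2}ww^\tp\diag(q')$ and $\Gamma_1:=\Pi^\tp\Gamma_0\Pi\succeq0$. From $\Pi\one=\one$, $\Pi w=0$ and $\Pi^\tp q'=q'$, we get $\Gamma_1\one=q'$ and $\Gamma_1w=0$. Expanding the product,
\begin{align}
\frac{(\Gamma_1-\Gamma_0)_{kl}}{q'_kq'_l}&=-\frac{\xi_kw_l+w_k\xi_l}{s^2}+\frac{w_kw_l}{s^4}\sum_iq'_iw_i\xi_i\nonumber\\
&=O(\ln^6n/\sqrt n),\label{eq:correction}
\end{align}
where we used $|\sum_iq'_iw_i\xi_i|\le s\max_i|\xi_i|$. Finally, set
\begin{align}
\Gamma:=(1-n^{-1/4})\Gamma_1+n^{-1/4}q'q'^{\tp}.
\end{align}
Then $\Gamma\succeq0$, $\Gamma\one=q'$ and $\Gamma w=0$, so $\Gamma u=cq'$. By Eq.~\eqref{eq:correction}, each entry of $\Gamma$ is at least the corresponding entry of $(1-n^{-1/4})\Gamma_0$. All entries are therefore nonnegative, and
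\begin{align}
\Gamma_{kk}\ge\frac{1-n^{-1/4}}2\,q'_k\ge cu_kq'_k,\nonumber
\end{align}
because $cu_k\to\gamma<\frac12$ uniformly on $\Bcal$. Any two indices in $\Bcal$ satisfy $k+l\le n$. Hence $\Gamma$, extended by zeros, is a $c$-certificate for $q'$. Undoing the rescaling and adding the certificates in Eq.~\eqref{eq:decomposition} gives one for $q$.
\end{proof}

\begin{corollary}\label{cor:bound}
If $0<\gamma<\frac12$, there is $\eta>0$ such that $F_n^\to\le\Lambda_n+2e^{-2\eta^2n}$ for all sufficiently large $n$. If $\gamma\le\frac13$, there is $C_1>0$ such that, for all sufficiently large $n$,
\begin{align}
F_n^\to\le\Lambda_n,\qquad F_n^\star\le\Lambda_n-C_1(1-\gamma)^n.
\end{align}
\end{corollary}

\begin{proof}
Let $p$ be the restriction of $P$ to $k/n\in J$. By Theorem~\ref{thm:bound} and Proposition~\ref{prop:exist}, every scheme satisfies
\begin{align}
\sum_kP_k\bar f_k\le\Lambda(p)+\Pr[K_n/n\notin J].\nonumber
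\end{align}
We have $\Lambda(p)\le\Lambda(P)=\Lambda_n$. For $J=[\gamma-\eta,\gamma+\eta]$, the last term is at most $2e^{-2\eta^2n}$ by Hoeffding's inequality \cite{Hoeffding}. For $\gamma\le\frac13$, we take $J=[0,1]$ and it vanishes.

For the unassisted bound, take $J=[0,1]$ and $p=P-\frac12P_0e_0$. An unassisted code has $\bar f_0=1/d^2$, so
\begin{align}
F_n^\star\le\Lambda(p)+\frac{P_0}{2d^2}.\nonumber
\end{align}
Choosing $t=t(p)$ in the maximum defining $\Lambda(P)$ gives
\begin{align}
\Lambda_n\ge\Lambda(p)+\frac{P_0\,t(p)}{2d}.\nonumber
\end{align}
By Eq.~\eqref{eq:c}, $t(p)\to1/(1+(d-1)\gamma)>1/d$. The claim follows since $P_0=(1-\gamma)^n$.
\end{proof}

\subsection{Upper bound for symmetric erasure}
The construction above needs the strict inequality $\gamma<\frac12$. At $\gamma=\frac12$ we use instead the disjointness operator of a biased product measure, which Friedgut applied to intersecting families \cite{Friedgut}. We add weights that depend on the size of a set.

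\begin{lemma}\label{lem:biased}
Let $0<\kappa\le1$ and $r_k:=e^{-k/n}(1-\kappa+\kappa e^{1/n})^{n-k}$. Every scheme satisfies
\begin{align}
\sum_{S\subseteq[n]}\frac{\kappa^{|S|}}{(1+\kappa)^{n-1}}\cdot\frac{f_S}{\kappa+r_{|S|}/d}\le1.
\end{align}
\end{lemma}

\begin{proof}
Assign each element of $[n]$ independently to $S$ or to $T$, with probability $\kappa/(1+\kappa)$ each, and otherwise to neither. The pair $(S,T)$ is disjoint and exchangeable. The transition operator from $S$ to $T$ is self-adjoint for the distribution of $S$. It is the $n$th tensor power of $\left(\begin{smallmatrix}1-\kappa&\kappa\\1&0\end{smallmatrix}\right)$, so its eigenvalues $(-\kappa)^j$ are all at least $-\kappa$. Applying this to $X_S-\E X_S$, for any vectors $X_S$, gives
\begin{align}\label{eq:hoffman}
(1+\kappa)\|\E X_S\|^2\le\kappa\,\E\|X_S\|^2+\E\re\inn{X_S}{X_T}.
\end{align}

Take $X_S=\omega_Sv_S$ with $\omega_S=(\kappa+r_{|S|}/d)^{-1}$, and let $Z=\E\,\omega_Sf_S$. Projecting onto $\sigma$ shows that $\|\E X_S\|\ge Z$. With $\beta=e^{(|T|-|S|)/n}$, Lemma~\ref{lem:overlap} gives
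\begin{align}
\re\inn{X_S}{X_T}\le\frac1{2d}\left(\beta\,\omega_S^2f_S+\beta^{-1}\omega_T^2f_T\right).\nonumber
\end{align}
The two terms in parentheses have the same expectation, and $\E[\beta\mid S]=r_{|S|}$. Equation~\eqref{eq:hoffman} now yields
\begin{align}
(1+\kappa)Z^2\le\E\left[\omega_S^2f_S\left(\kappa+r_{|S|}/d\right)\right]=Z.\nonumber
\end{align}
Thus $(1+\kappa)Z\le1$, which is the claim.
\end{proof}

\begin{proposition}\label{prop:half}
For $\gamma=\frac12$, we have $F_n^\to\le F_\infty-C/n+O(n^{-2})$.
\end{proposition}

\begin{proof}
Here $F_\infty=\frac{d+1}{2d}$ and $C=\frac{d-1}{4d(d+1)}$. Fix a scheme. None of the implied constants below depends on it. Let $S$ be a uniformly random subset of $[n]$ with complement $T$, and put
\begin{align}
f^\pm:=\frac{f_S\pm f_T}2,\quad\epsilon:=\frac{|S|}n-\frac12,\quad\Delta:=F_\infty-\E f_S.\nonumber
\end{align}

We first derive a form of the asymmetric cloning trade-off \cite{Cerf}. Write $f_S=\cos^2\varphi_S$ with $\varphi_S\in[0,\frac\pi2]$. The component of $v_S$ orthogonal to $\sigma$ has squared norm at most $f_S(1-f_S)$. Lemma~\ref{lem:overlap} therefore implies $\cos(\varphi_S+\varphi_T)\le1/d$ when $f_Sf_T>0$, and this inequality is trivial when $f_Sf_T=0$. We also have
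\begin{align}
2f^+&=1+\cos(\varphi_S+\varphi_T)\cos(\varphi_S-\varphi_T),\nonumber\\
2|f^-|&\le|\sin(\varphi_S-\varphi_T)|.\nonumber
\end{align}
Since $\cos(\varphi_S-\varphi_T)\ge0$, it follows that
\begin{align}\label{eq:cloning}
f^+\le\frac12+\frac{\sqrt{1-4(f^-)^2}}{2d}\le F_\infty-\frac{(f^-)^2}d.
\end{align}
In particular, $\Delta\ge0$ and $\E(f^-)^2\le d\Delta$.

Now apply Lemma~\ref{lem:biased} with $\kappa=e^{-\lambda/n}$ and $\lambda=\frac2{d+1}$. After multiplication by $F_\infty$, it reads $\E[H(\epsilon)f_S]\le F_\infty$, where
\begin{align}\label{eq:H}
H(\epsilon):=\frac{(d+1)(1+\kappa)\,e^{-\lambda\epsilon}}{2\,(d\kappa+r_{|S|})\cosh^n(\lambda/2n)}.
\end{align}
Appendix~\ref{app:expansions} shows that the even and odd parts of $H$ satisfy
\begin{align}
H^+&=1+\frac{A_1}n-A_2\epsilon^2+O(\epsilon^4+n^{-2}),\nonumber\\
H^-&=O(|\epsilon|^3+|\epsilon|/n),\label{eq:Hparts}
\end{align}
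with $A_1=\frac{2d-1}{2(d+1)^2}$ and $A_2=\frac{2d}{(d+1)^2}$. Exchanging $S$ and $T$ reverses the sign of $\epsilon$, so $\E[Hf_S]=\E[H^+f^+]+\E[H^-f^-]$.

We have $\E\epsilon^2=\frac1{4n}$ and $\E\epsilon^{2j}=O(n^{-j})$ for $j=2,3$. Since $0\le f^+\le F_\infty$,
\begin{align}
\E[H^+f^+]\ge\Big(1+\frac{A_1}n\Big)(F_\infty-\Delta)-\frac{A_2F_\infty}{4n}-O(n^{-2}).\nonumber
\end{align}
By the Cauchy--Schwarz inequality,
\begin{align}
|\E[H^-f^-]|=O(n^{-3/2}\sqrt\Delta)=O(\Delta/n+n^{-2}).\nonumber
\end{align}
Inserting both estimates into $\E[Hf_S]\le F_\infty$ gives
\begin{align}
\left(1+O(1/n)\right)\Delta\ge\Big(A_1-\frac{A_2}4\Big)\frac{F_\infty}n-O(n^{-2}).\nonumber
\end{align}
As $(A_1-A_2/4)F_\infty=C$, we obtain $\Delta\ge C/n-O(n^{-2})$.
\end{proof}

\subsection{Codes achieving the upper bounds}\label{sec:code}
We now recall the code of \cite{CAS} in a form that also covers forward assistance. Take labels $a,i\in\{0,\dots,d-1\}$ and $m\ge1$. For $a\ne i$, let $\ket{W^m_{a,i}}$ be the uniform superposition of the $m$ strings that have one symbol $a$ and $m-1$ symbols $i$. Let $\ket{W^m_{i,i}}=\ket i^{\otimes m}$. For a fixed background $i$, these $d$ Dicke states are orthonormal. Define
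\begin{align}
L_i:=\sqrt t\,\ket{W^n_{i,i}}\bra i+\sqrt{\frac{1-t}{d-1}}\sum_{a\ne i}\ket{W^n_{a,i}}\bra a.
\end{align}
Since $\sum_iL_i^\dagger L_i=I$, the $L_i$ are the Kraus operators of an instrument. For $n\ge3$, their sum is the encoding isometry of \cite{CAS}. For $n=1$ and $d=2$, they have the form of the instrument in \cite{Gamal}, up to a bit flip.

\begin{proposition}\label{prop:code}
For all $n\ge1$,
\begin{align}
F_n^\to\ge\Lambda_n,\qquad F_n^\star\ge\Lambda_n-\Pr[K_n\le2].
\end{align}
\end{proposition}

\begin{proof}
Apply the instrument and send its outcome $i$. If $k\ge1$ systems survive, the receiver maps $\ket{W^k_{a,i}}$ to $\ket a$, coherently in $a$. If none survive, the receiver outputs $\ket i$. For $a\ne i$,
\begin{align}
\ket{W^n_{a,i}}&=u_k\ket{W^k_{a,i}}\ket i^{\otimes(n-k)}\nonumber\\
&\quad+\sqrt{1-u_k^2}\,\ket i^{\otimes k}\ket{W^{n-k}_{a,i}},\nonumber
\end{align}
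where a term with zero coefficient is omitted. Conditioned on $k$, the logical channel therefore has the $d$ Kraus operators
\begin{align}
\sqrt t\,\ket i\bra i+u_k\sqrt{\frac{1-t}{d-1}}\sum_{a\ne i}\ket a\bra a,\nonumber
\end{align}
together with multiples of the traceless operators $\ket i\bra a$, $a\ne i$. The entanglement fidelity is $d^{-2}$ times the sum of the squared moduli of the traces, which is $g_t(u_k)$. Choosing $t=t(P)$ gives $F_n^\to\ge\Lambda_n$.

The surviving systems are supported on strings with at least $k-1$ symbols equal to $i$. For $k\ge3$, these subspaces are orthogonal for different $i$. The receiver can then measure $i$ and reach fidelity $g_t(u_k)$ without the message. The same holds if the encoder is the isometry $\sum_iL_i$. The cases $k\le2$ cost at most $\Pr[K_n\le2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $F_n^\star\le F_n^\to$ and $\Pr[K_n\le2]=O(n^2(1-\gamma)^n)$. Parts (ii) and (iii) thus follow from Corollary~\ref{cor:bound} and Proposition~\ref{prop:code}. For $\gamma<\frac12$, part (i) follows from part (ii) and Eq.~\eqref{eq:expansion}. For $\gamma=\frac12$, it follows from Propositions~\ref{prop:half} and~\ref{prop:code} and Eq.~\eqref{eq:expansion}.
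\end{proof}

\section{Discussion}
For fixed $d$ and $0<\gamma\le\frac12$, Theorem~\ref{thm:main} shows that the least number of channel uses needed to come within $\varepsilon$ of $F_\infty$ is $C/\varepsilon+O(1)$ as $\varepsilon\to0$. This holds with or without forward communication. Equation~\eqref{eq:Lambda} identifies the source of the cost as the fluctuation of the surviving fraction: the formula would return $F_\infty$ if $V_n$ were zero. This is consistent with the behaviour of amplitude damping, where the transmissivity does not fluctuate and one assisted use is optimal \cite{Gamal}.

The upper bounds make no use of the dimensions of the systems $B_i$. Theorem~\ref{thm:main} therefore holds unchanged for erasure channels of any finite input dimension at least $d$. Theorem~\ref{thm:bound} also allows arbitrary weights, so it applies to any permutation-invariant erasure model for which a certificate can be found. At a given $n$, the search for one is a semidefinite feasibility problem for a matrix of order $n+1$.

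Several questions remain open. We have not determined the $n^{-2}$ coefficient at $\gamma=\frac12$, or the exact unassisted optimum. The threshold $\frac13$ in part (iii) comes from the estimates in Lemma~\ref{lem:contraction}, and we do not claim that it is the largest possible. Nor have we estimated the least blocklength beyond which $F_n^\to=\Lambda_n$.

\appendix

\section{Contraction of the pairing map}\label{app:contraction}
We prove Lemma~\ref{lem:contraction}. In this appendix, $c=\sqrt\gamma$ and $u=\sqrt x$. Equation~\eqref{eq:psi} gives $y(\gamma)=\gamma$ and $y'(\gamma)=-\gamma/(1-\gamma)$, which has modulus less than one. Since $D$ has a nondegenerate minimum of value zero at $\gamma$, the ratio $D(y(x))/D(x)$ tends to $y'(\gamma)^2$ as $x\to\gamma$. This proves the lemma on a small interval around $\gamma$.

Now let $\gamma\le\frac13$ and $x\in[0,1]$. Factoring $\psi_c(u)^2-c^2$ and $u^2-c^2$ gives
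\begin{align}
|y(x)-\gamma|=\gamma|x-\gamma|\cdot\frac u{u+c}\cdot\frac{2-cu-u^2}{(1-cu)^2}.
\end{align}
We have $\frac u{u+c}\le\frac1{1+c}$. With $\tau=\frac{cu}{1-cu}$, the last factor equals
\begin{align}
2+3\tau-\frac{1-\gamma}\gamma\tau^2\le2+\frac{9\gamma}{4(1-\gamma)}=:2\theta(1+c).
\end{align}
The number $\theta$ so defined is less than one, because $9c\le3\sqrt3<\frac{16}3\le8(1-\gamma)$. Hence
\begin{align}
|y(x)-\gamma|\le2\theta\gamma|x-\gamma|\le\theta|x-\gamma|.
\end{align}
The inequality $\ln z\le z-1$ gives $D(y)\le\frac{(y-\gamma)^2}{\gamma(1-\gamma)}$. Therefore
\begin{align}
D(y(x))&\le\frac{4\gamma\theta^2}{1-\gamma}(x-\gamma)^2\nonumber\\
&\le2\theta^2(x-\gamma)^2\le\theta D(x).
\end{align}
Finally, $\psi_c(u)\le c$ for $u\ge c$, while for $u\le c$ Eq.~\eqref{eq:psi} gives $\psi_c(u)\le c+\frac{c^3}{4(1-c^2)}\le\frac98c$. Thus $y(x)\le\frac{27}{64}<\frac12$.

\section{Asymptotic expansions}\label{app:expansions}
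We first derive Eq.~\eqref{eq:expansion}. The variable $X=K_n/(\gamma n)-1$ has mean zero and
\begin{align}
\E X^2=\frac{1-\gamma}{\gamma n},\qquad\E X^3=\frac{(1-\gamma)(1-2\gamma)}{\gamma^2n^2}.\nonumber
\end{align}
Moreover, $\E X^4=3(\E X^2)^2+O(n^{-3})$, and $\E X^5$ and $\E X^6$ are $O(n^{-3})$. On the range of $X$, the function $\sqrt{1+X}$ differs from its Taylor polynomial of degree five by $O(X^6)$. Hence
\begin{align}
\frac1{\sqrt\gamma}\sum_kP_ku_k=1-\frac{\E X^2}8+\frac{\E X^3}{16}-\frac{5\,\E X^4}{128}+O(n^{-3}).\nonumber
\end{align}
Since $V_n=\gamma-(\sum_kP_ku_k)^2$, this gives
\begin{align}
V_n=\frac{1-\gamma}{4n}\left(1+\frac{3+\gamma}{8\gamma n}\right)+O(n^{-3}).
\end{align}
Equation~\eqref{eq:expansion} follows on substituting into
\begin{align}
\Lambda_n=F_\infty-\frac{(d-1)V_n}{d^2F_\infty}-\frac{(d-1)^2V_n^2}{d^4F_\infty^3}+O(V_n^3).\nonumber
\end{align}
Higher orders are obtained in the same way.

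We next derive Eq.~\eqref{eq:Hparts}. Put $\delta=1/n$, so that $\kappa=e^{-\lambda\delta}$ and
\begin{align}
\ln r_{|S|}=-\left(\tfrac12+\epsilon\right)+\left(\tfrac12-\epsilon\right)\frac{\ln[1+\kappa(e^\delta-1)]}\delta.\nonumber
\end{align}
The last fraction is analytic at $\delta=0$ and equals $1-\lambda\delta+O(\delta^2)$. Similarly, $\delta^{-1}\ln\cosh(\lambda\delta/2)=\lambda^2\delta/8+O(\delta^3)$ is analytic there. So Eq.~\eqref{eq:H} defines a smooth function $H(\epsilon,\delta)$ on $[-\frac12,\frac12]\times[0,1]$.

At $\delta=0$, the choice $\lambda=\frac2{d+1}$ cancels the linear term in $\epsilon$:
\begin{align}
H(\epsilon,0)=\frac{(d+1)e^{-\lambda\epsilon}}{d+e^{-2\epsilon}}=1-A_2\epsilon^2+O(|\epsilon|^3).\nonumber
\end{align}
At $\epsilon=0$, we have $d\kappa+r_{|S|}=d+1-\lambda(d+\frac12)\delta+O(\delta^2)$, and so
\begin{align}
\partial_\delta H(0,0)=\frac{\lambda(d+\frac12)}{d+1}-\frac\lambda2-\frac{\lambda^2}8=A_1.\nonumber
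\end{align}
Taylor's theorem for the even and odd parts of $H$ in $\epsilon$, together with $2\epsilon^2\delta\le\epsilon^4+\delta^2$, now gives Eq.~\eqref{eq:Hparts}.

\section{Overlaps and disjoint subsets}\label{app:known}
\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
We follow \cite{CAS}, using isometric dilations. Let $M_S=(\mathrm{id}_R\otimes\Dcal_S^\dagger)(\Phi)$, extended by the identity on the other systems, and let $v_S=M_S\sigma$. Then $\inn\sigma{v_S}=f_S$, and $0\preceq M_S\preceq I$ gives $\|v_S\|^2\le f_S$.

Let $S\cap T=\emptyset$. Choose Stinespring isometries $U_1$ for $\Dcal_S$ and $U_2$ for $\Dcal_T$. We give them separate outputs $O_1,O_2$ and separate environments, even when $S=T=\emptyset$. Put $U=U_1\otimes U_2$ and $\Phi_j=\Phi_{RO_j}$. Since the two isometries act on different systems,
\begin{gather}
M_S=U^\dagger\Phi_1U,\qquad M_T=U^\dagger\Phi_2U,\nonumber\\
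M_SM_T=U^\dagger\Phi_1\Phi_2U.\nonumber
\end{gather}
The standard identity $\Phi_1\Phi_2\Phi_1=d^{-2}\Phi_1$ (see \cite[Appendix B]{CAS}) gives $\|\Phi_1\Phi_2\|_\infty=1/d$. As $\Phi_1$ and $\Phi_2$ are projectors,
\begin{align}
|\inn{v_S}{v_T}|\le\frac1d\|\Phi_1U\sigma\|\,\|\Phi_2U\sigma\|=\frac1d\sqrt{f_Sf_T}.\nonumber
\end{align}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
Let $N_j$ map a function on $j$-subsets to the function on $(j+1)$-subsets obtained by summing over the $j$-subsets they contain. Comparing entries gives the classical commutation relation \cite{Stanley}
\begin{align}
N_j^\tp N_j=N_{j-1}N_{j-1}^\tp+(n-2j)I.
\end{align}
Both $N_j$ and $N_j^\tp$ preserve the property of having mean zero, and $N_0^\tp$ annihilates functions of mean zero. By induction, the squared norm of $N_j$ on such functions is at most $\sum_{i=1}^j(n-2i)=j(n-j-1)$.

With respect to the uniform probability measures, the averaging operator $N_j/(j+1)$ therefore has squared norm at most $\frac{j(n-j-1)}{(j+1)(n-j)}$ on functions of mean zero. The same bound holds for vector-valued functions, coordinate by coordinate.

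The conditional expectation $\E[X_S\mid T]$ is the average of $X$ over the $k$-subsets of $[n]\setminus T$. It is obtained by applying the averaging operators for $j=k,\dots,n-l-1$ in turn. The bounds telescope to
\begin{align}
\E\big\|\E[X_S\mid T]\big\|^2\le\frac{kl}{(n-k)(n-l)}\,\E\|X_S\|^2,\nonumber
\end{align}
and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\end{document}
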